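# Minimax estimation of f-divergence functionals without bounds on the likelihood ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the estimation of an f-divergence from two samples in $[0,1]^d$, assuming only that $d\mathbb P/d(\mathbb P+\mathbb Q)$ is Hölder of order $\alpha$. The distributions are otherwise arbitrary, and their likelihood ratio may vanish or be infinite. For every bounded f-divergence, we bound the minimax risk from above and below by local polynomial approximation errors of the generator, with constants that do not depend on the generator. For $\alpha>d/4$, this gives a necessary and sufficient condition for each polynomial rate, including the parametric one. For the Kullback-Leibler divergence with a Hölder ratio that may vanish, the minimax rate is $n^{-1/2}+n^{-\alpha/(\alpha+d)}(\log n)^{-(\alpha+2d)/(\alpha+d)}$ for all $\alpha>0$.**

## I. Introduction

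Suppose that we observe $n$ independent draws from each of two unknown distributions $\mathbb P$ and $\mathbb Q$, and wish to estimate $D_\phi(\mathbb P,\mathbb Q)=\int\phi(d\mathbb Q/d\mathbb P)\,d\mathbb P$ for a convex function $\phi$. Examples include the Kullback-Leibler (KL), Jensen-Shannon, Hellinger and variational divergences. It is natural to place conditions on the likelihood ratio $g_0=d\mathbb P/d\mathbb Q$ alone, since it can be smooth when neither distribution is.

Nguyen, Wainwright and Jordan [17] analyzed a variational M-estimator under such conditions. Suppose that $g_0$ has smoothness $\alpha>d/2$ and is bounded away from zero and infinity. Their Theorem 9 then gives the rate $n^{-\alpha/(2\alpha+d)}$ for the KL divergence, which they improved to $n^{-1/2}$ in [18]. Recently, Holzmann and Meister [11, Theorem 17] obtained the rate $n^{-1/2}$ and asymptotic normality for Hölder ratios. They also require $\alpha>d/2$ and two-sided bounds on the ratio, together with a twice differentiable generator and bounds on the densities.

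This paper removes these restrictions for Hölder classes. We associate with the generator a modulus of continuity $\omega_n$ and a local polynomial approximation error $E_n$. Our main result (Theorems 7 and 8) is that the minimax risk $R_n$ satisfies
$$\max_{m\le n}\,(m/n)^\kappa R_m\;\asymp\;\max_{m\le n}\,(m/n)^\kappa(\omega_m+E_m),$$
uniformly over all bounded f-divergences. The maximum only hides decay faster than $n^{-\kappa}$, and $\kappa>1/2$ whenever $\alpha>d/4$. The bounds give exact rates, including logarithms, for the four divergences named above. For instance, without a lower bound on $g_0$, the KL divergence can be estimated at rate $n^{-1/2}$ if and only if $\alpha\ge d$. With such a bound, $\alpha>d/4$ suffices.

The proof has three ingredients. First, any set of sample points can be peeled into small layers, each of which interpolates polynomials stably at all later points. This replaces assumptions on the densities. Second, a covering lemma for level sets lets the bandwidth depend on the local value of the ratio, at no logarithmic cost. Third, polynomials of degree about $\log n$ are estimated by products of increments across resolutions.

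Integral functionals have a large literature. Polynomial approximation and moment matching were introduced for nonsmooth functionals by Lepski, Nemirovski and Spokoiny [15], and developed in [6], [8], [21]. They were applied to discrete divergences in [5], [9]. Collier and Comminges [7] used approximation errors to describe rates for general additive functionals of a Gaussian mean. Our rates for the variational and KL divergences have the same form as known *lower* bounds in one-sample Hölder models, for the $L_1$ norm [15] and for entropy [10], [12, Theorem 2]. The upper bounds in those papers do not match them. Our layers are the barycentric spanners of [1]. Truncating products by total resolution goes back to [13], [19], and our quadratic correction is a form of double cross-fitting [16].

Another line of work assumes that both densities are smooth [2], [3], [14]. The threshold $d/4$ is known there for smooth functionals [14]. Those results do not apply to our model, in which the densities need not exist.

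Section II describes the model and the estimator. Section III proves the upper and lower bounds. Section IV evaluates them for particular divergences and states their limitations.

## II. Estimator formulation

### A. Local approximation of an f-divergence

Let $\mathbb P,\mathbb Q$ be Borel distributions on $\mathcal X=[0,1]^d$, and put
$$\mu=\frac{\mathbb P+\mathbb Q}2,\qquad \eta=\frac{d\mathbb P}{d(\mathbb P+\mathbb Q)}=\frac{g_0}{1+g_0},\qquad \psi(t)=2t\,\phi\Big(\frac{1-t}{t}\Big).$$
Then $\psi$ is convex and $D_\phi=\int\psi(\eta)\,d\mu$. We assume that the divergence is bounded, so that $\psi$ extends continuously to $[0,1]$. The KL divergence is reduced to this case in Section IV. Since $\int\eta\,d\mu=1/2$, subtracting a supporting line from $\psi$ changes $D_\phi$ by a known constant. We therefore assume that $\psi\ge0=\psi(1/2)$.

Fix $\alpha>0$ and let $\ell=\lceil\alpha\rceil-1$. The ball $\mathcal H(L)$ consists of functions whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being $(\alpha-\ell)$-Hölder with constant $L$. Define
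$$R_n=\inf_{\hat D}\sup_{\mathbb P,\mathbb Q}\mathbb E|\hat D-D_\phi(\mathbb P,\mathbb Q)|,$$
where the supremum is over all pairs for which $\eta$ has a $[0,1]$-valued version in $\mathcal H(L)$.

Write $\beta=\alpha/(2\alpha+d)$ and $\underline t=\min(t,1-t)$. Set
$$a_\sigma(t)=\sigma^{1-\beta}(\sigma+\underline t)^\beta,\qquad \tau_m=\Big(\frac{\log(em)}m\Big)^{\frac\alpha{\alpha+d}},\qquad K_m=1+\lfloor\log m\rfloor,$$
$$A_m(t)=a_{\tau_m}(t),\qquad I_m(t)=[t-A_m(t),\,t+A_m(t)]\cap[0,1].$$
Let $e_K(I)$ be the error of best uniform approximation to $\psi$ on $I$ by polynomials of degree at most $K$. The risk will be governed by
$$E_m=\sup_{t\in[0,1]} e_{K_m}(I_m(t)),\qquad \omega_m=\sup_{|x-y|\le m^{-1/2}}|\psi(\sin^2x)-\psi(\sin^2y)|.\tag{1}$$

Let $\mathcal V$ be the space of polynomials on $\mathbb R^d$ of degree at most $\ell$, and let $M=\dim\mathcal V$. We use the constants
$$b=2^{d+1}+2M,\qquad \epsilon=\min\Big\{\frac\beta3,\frac{1-2\beta}{12}\Big\},\qquad\theta=\epsilon\min\Big\{1,\frac{\alpha}{4\log_2b}\Big\}.$$
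An integer $\nu$ and the exponent $\kappa$ are chosen as follows.

- If $\alpha\ge d/2$, let $\nu=2$ and $\kappa=2\beta+\theta/2>1/2$.
- If $\alpha<d/2$, let $\nu=3$ and fix any $\kappa$ with $\frac{2\alpha}{\alpha+d}\le\kappa<\kappa_0:=\min\{\frac{2\alpha}d,\frac{4\alpha}{4\alpha+d}\}$. When $\alpha>d/4$, take $\kappa>1/2$.

In the second case, $\kappa_0\le3\beta<1/2+\beta$. Hence in both cases
$$2\beta<\kappa<\tfrac12+\beta,\qquad\kappa\le\nu\beta+\theta/2.\tag{2}$$
For a sequence $(x_m)$, write $x_n^*=\max_{m\le n}(m/n)^\kappa x_m$.

Throughout, $T=\log(en)$ and $K=K_n$. Until Section IV, the constants $C,c>0$ depend only on $\alpha,d,L,\kappa$. Dyadic cubes are taken so that each generation partitions $\mathcal X$. On a cube of side $h$, Taylor's theorem approximates $\eta$ within $Ch^\alpha$ by an element of $\mathcal V$.

### B. A pilot estimator of the likelihood ratio

Toss $n$ fair coins $B_i$. Let $Z_i$ be the $i$th observation from $\mathbb P$ if $B_i=1$, and the $i$th from $\mathbb Q$ otherwise. The pairs $(Z_i,B_i)$ are i.i.d., with $Z_i\sim\mu$ and $\mathbb E[B_i\mid Z_i]=\eta_i:=\eta(Z_i)$. Averaging the final estimator over the coins removes this randomization without increasing the risk. The first $\lfloor n/2\rfloor$ pairs form the *pilot sample*, and the other $n'$ pairs form the *main sample*.

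A *stencil* for $x$ is a set $S$ of at most $M$ indices, with weights $w_j\in[-1,1]$, such that $p(x)=\sum_{j\in S}w_jp(Z_j)$ for all $p\in\mathcal V$. Its *estimate* is $\sum_{j\in S}w_jB_j$. If $x$ and the stencil lie in a cube of side $h$, then
$$\Big|\sum_{j\in S}w_j\eta_j-\eta(x)\Big|\le Ch^\alpha.\tag{3}$$

**Lemma 1.** *Any finite family of points can be partitioned into ordered layers of at most $M$ points, so that each layer is a stencil for every point in a later layer.*

*Proof:* Evaluation at a point is a nonzero linear functional on $\mathcal V$. Among the given functionals, choose a basis of their span with largest absolute determinant. By Cramer's rule, all the others have coordinates in $[-1,1]$. Remove this basis and repeat. ∎

For a main index $i$, consider every dyadic cube $\Delta\ni Z_i$ of side $h\ge1/n$, and every set of pilot indices of the form
$$\{j:Z_j\in\Delta,\ p(Z_j)\le0\},\qquad p\in\mathcal V.\tag{4}$$
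Within each such set, choose a largest family of disjoint stencils for $Z_i$, using only the locations. If it has $q\ge1$ members, let $W$ be the average of their estimates. Let $n_-$ be the smaller of the numbers of zeros and of ones among the labels used. Form the interval
$$W\pm C_0\Big(h^\alpha+\frac{\sqrt{Tn_-}+T}{q}\Big),\tag{5}$$
where $C_0$ is a large constant.

Let $\Gamma_i$ be the intersection of $[0,1]$ with all these intervals, or $[0,1]$ if that intersection is empty. Its midpoint $\hat\eta_i$ is the pilot estimate. We call $i$ *$\sigma$-resolved* if $|\Gamma_i|\le a_\sigma(\hat\eta_i)$.

### C. An estimator of the divergence

Given $\sigma\in(0,1/2]$, the *levels* are the integers $r\ge0$ with $2^r\sigma\le1$. Put
$$t_r=2^r\sigma,\qquad \bar a_r=2^{\beta r}\sigma,$$
and let $h_r$ be the power of two in $(\bar a_r^{1/\alpha}/2,\ \bar a_r^{1/\alpha}]$. Fix a small constant $\rho\in(0,1/2]$, to be chosen in the proof of Theorem 7, and put $\sigma_m=\rho^2\tau_m$.

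**Local sample size:** Let $m\in[2,n]$ be a power of two. If $m<\sqrt n$, call a main index *$m$-deep* when it is $\sigma_m$-resolved.

If $m\ge\sqrt n$, use the levels for $\sigma=\sigma_m$. Assign each $\sigma_m$-resolved index to the level $r$ with $\sigma_m+\underline{\hat\eta_i}\in[t_r,2t_r)$. Put
$$J=\lfloor\epsilon\log_bn\rfloor,\qquad q_{r,j}=b^{J-j}\big\lceil b^{-J}t_r/\bar a_r^2\big\rceil\quad(0\le j\le J).$$
For each $r$ and each resolution $j$, apply Lemma 1 to the level-$r$ points in each dyadic cube of side $2^{-j}h_r$. A resolved index is *$m$-deep* if, for every $j\le J$, at least $2Kq_{r,j}$ layers precede its own.

Let $m_i$ be the largest $m$ for which $i$ is $m$-deep, with $m_i=1$ if there is none. Write $A^{(i)}=A_{m_i}(\hat\eta_i)$. Let $p_i$ be the best approximation to $\psi$ of degree $K_{m_i}$ on $I_{m_i}(\hat\eta_i)$. We estimate $p_i(\eta_i)$ term by term in its Taylor expansion at $\hat\eta_i$.

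**Terms of degree at least $\nu$:** Suppose that $m_i\ge\sqrt n$. At resolution $j$, take the $2Kq_{r,j}$ layers immediately preceding that of $i$. Discard those that meet a layer taken at a finer resolution. At most $2KM\sum_{j'>j}q_{r,j'}\le Kq_{r,j}$ are discarded.

From the remaining layers, form $K$ batches of $q_{r,j}$ stencils. Let $W_{l,j}$ be the average estimate in batch $l$. For fixed $i$, distinct pairs $(l,j)$ use disjoint labels. With $W_{l,-1}=\hat\eta_i$, define
$$\xi_{l,j}=\frac{W_{l,j}-W_{l,j-1}}{A^{(i)}},\qquad U_{i,k}=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{l=1}^k\xi_{l,j_l},$$
$$G_i=\sum_{k=\nu}^K\frac{p_i^{(k)}(\hat\eta_i)\,(A^{(i)})^k}{k!}\,U_{i,k}.$$
If $m_i<\sqrt n$, set $G_i=0$.

**The quadratic term when $\nu=3$:** Let $q=\lceil n^{(4\alpha-d)/(4\alpha+d)}\rceil$. Apply Lemma 1 to all main points in each dyadic cube of side at least $(q/n)^{1/d}$. Let $h^{(i)}$ be the smallest such side at which at least $2q$ layers precede that of $i$.

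Split the $2q$ immediately preceding layers into two groups of $q$, with average estimates $W_i$ and $W_i'$. Set
$$V_i=(B_i-\hat\eta_i)(W_i+W_i'-2\hat\eta_i)-(W_i-\hat\eta_i)(W_i'-\hat\eta_i).$$
If there is no such side, or if $\nu=2$, set $V_i=0$.

The estimator $\hat D$ is the projection onto $[0,\|\psi\|_\infty]$ of
$$\frac1{n'}\sum_{i\ \mathrm{main}}\Big[p_i(\hat\eta_i)+p_i'(\hat\eta_i)(B_i-\hat\eta_i)+\tfrac12p_i''(\hat\eta_i)V_i+G_i\Big].\tag{6}$$

## III. Convergence rates and minimax optimality

### A. Some basic inequalities

The definitions give $a_\sigma(t)\le\sigma+\underline t$ and $\tau_m^{1-\beta}=(\log(em)/m)^\beta$, as well as
$$a_{\sigma'}(t)\le(\sigma'/\sigma)^{1-\beta}a_\sigma(t)\qquad(\sigma'\le\sigma).\tag{7}$$
For $I=I_m(t)$, put $v_I=\max_{s\in I}\underline s=\min\{\underline t+A_m(t),1/2\}$. Then
$$\tfrac12A_m(t)\le|I|\le2A_m(t),\qquad\tfrac13(\tau_m+\underline t)\le v_I\le2(\tau_m+\underline t),\qquad \frac{v_I}{|I|^2}\le Cm^{2\beta}.\tag{8}$$

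We also need a variance bound. Suppose that the $f_i$ are functions of independent variables, and each variable enters at most $k$ of them. Then
$$\operatorname{Var}\Big(\sum_if_i\Big)\le k\sum_i\operatorname{Var}(f_i).\tag{9}$$
Indeed, each nonconstant component of the Hoeffding decomposition of the sum has at most $k$ nonzero summands, and Cauchy-Schwarz applies to each component.

**Lemma 2.** *Let $m\le n$, $I=I_m(t)$ and $A=A_m(t)$. Let $p$ be the best approximation to $\psi$ of degree $K_m$ on $I$, and let $\lambda$ be the chord of $\psi$ over $I$. Then:*

*(i) $\|\psi\|_\infty\le2\sqrt n\,\omega_n$ and $|\lambda'|^2v_I\le Cn\omega_n^2$.*

*(ii) $e_1(I)\le CT^5n^\kappa m^{-2\beta}E_n^*$.*

*(iii) For $z>0$, $\ \sum_{k\ge\nu}|p^{(k)}(t)|(Az)^k/k!\le CT^2e^{3K\sqrt z}\,n^{\theta/2}(n/m)^\kappa E_n^*$.*

*(iv) If $\nu=3$, then $|p''(t)|\le CT^5n^\kappa E_n^*$.*

*Proof:* Let $\vartheta(s)=\arcsin\sqrt s$. Subadditivity of the modulus gives
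$$|\psi(s)-\psi(s')|\le(1+\sqrt n\,|\vartheta(s)-\vartheta(s')|)\,\omega_n.$$
Taking $s'=1/2$ bounds $\|\psi\|_\infty$. Since $s\mapsto\underline s$ is concave and nonnegative,
$$|\vartheta(I)|\le\int_I\underline s^{-1/2}ds\le2|I|/\sqrt{v_I}.$$
Thus $|\lambda'|\le\omega_n(1/|I|+2\sqrt{n/v_I})$, and (8) proves (i).

For the other claims, let $1=m_0<\dots<m_u=m$ list the powers of two below $m$, followed by $m$. Let $\tilde p_j$ be the best approximation of degree $K_{m_j}$ on $I_{m_j}(t)$. These intervals decrease, and $\tilde p_0$ is affine. On $I_{m_j}(t)$,
$$|\tilde p_j-\tilde p_{j-1}|\le E_{m_j}+E_{m_{j-1}}\le3(n/m_j)^\kappa E_n^*.$$
V. A. Markov's inequality [20] states that $\|f^{(k)}\|_{I'}\le(2/|I'|)^k\mathcal T_K^{(k)}(1)\|f\|_{I'}$ for polynomials of degree at most $K$ on an interval $I'$. Here $\mathcal T_K$ is the Chebyshev polynomial. Hence, for $k\ge2$,
$$\sup_I|p^{(k)}|\le3E_n^*\,\mathcal T_K^{(k)}(1)\sum_{j=1}^u\Big(\frac n{m_j}\Big)^\kappa\Big(\frac4{A_{m_j}(t)}\Big)^k.\tag{10}$$
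We have $u\le CT$ and $\mathcal T_K''(1)\le T^4$. By (7), $A/A_{m_j}(t)\le\min\{1,(Tm_j/m)^\beta\}$.

Claim (ii) follows from (10), because $e_1(I)\le E_m+|I|^2\sup_I|p''|$ and $\kappa>2\beta$.

For (iii), use
$$\sum_k\mathcal T_K^{(k)}(1)\frac{(4z)^k}{k!}=\mathcal T_K(1+4z)\le e^{3K\sqrt z}.$$
By (2) and $\nu\beta<1$, each term $(n/m_j)^\kappa(Tm_j/m)^{\nu\beta}$ is at most $Tn^{\theta/2}(n/m)^\kappa$.

For (iv), use $A_{m_j}(t)^{-2}\le m_j^{2\alpha/(\alpha+d)}\le m_j^\kappa$ in (10). ∎

The next lemma shows that the cubes needed at all levels have bounded total volume.

**Lemma 3.** *Fix $\sigma\in(0,1/2]$. Let $\mathcal C_r$ be the family of dyadic cubes of side $h_r$ that meet $\{t_r/2\le\sigma+\underline\eta\le4t_r\}$. Then*
$$\sum_r|\mathcal C_r|\,t_r/\bar a_r^2\le C\sigma^{-1-d/\alpha}.$$

*Proof:* Since $t_r/\bar a_r^2=\sigma^{-1-d/\alpha}\bar a_r^{d/\alpha}$, we must show that $\sum_r|\mathcal C_r|h_r^d\le C$. By symmetry between $\eta$ and $1-\eta$, it suffices to do so with $f=\sigma+\eta$ in place of $\sigma+\underline\eta$. Let $\Omega_r$ be the union of the resulting level-$r$ cubes.

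Call a dyadic cube of side $h_s$ *$s$-critical* if the supremum of $f$ on it lies in $[t_s/2,4t_s]$. Every level-$r$ cube lies in an $s$-critical cube for some $s\ge r$. To find it, take the first $s\ge r$ for which the ancestor of side $h_s$ has supremum at most $4t_s$. Such an $s$ exists because $4t_s>2$ at the top level.

Suppose that $\Delta\subset\Delta'$ are $s$-critical and $(s+u)$-critical, respectively, with $u\ge0$. Approximate $f$ on $\Delta'$ by $p\in\mathcal V$ within $C\bar a_{s+u}\le C2^{\beta u}t_s$. Then $\sup_\Delta|p|\le C2^{\beta u}t_s$. Equivalence of norms on $\mathcal V$ gives
$$\sup_{\Delta'}|p|\le C(h_{s+u}/h_s)^\ell\sup_\Delta|p|\le C2^{2\beta u}t_s.$$
Thus $2^u\le C2^{2\beta u}$, so $u\le C$. Each point therefore lies in critical cubes for at most $C$ levels. The total volume of critical cubes, summed over levels, is at most $C$.

Now let $\Delta$ be $s$-critical, and let $p\in\mathcal V$ approximate $f$ on it within $C\bar a_s$. Then $|\nabla p|\le Ct_s/h_s$ on $\Delta$. For $r\le s$, it follows that on $\Omega_r\cap\Delta$,
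$$|p|\le C(t_r+\bar a_s+t_sh_r/h_s)\le Ct_s2^{-c(s-r)}.$$
If $s-r$ exceeds a constant, then also $\sup_\Delta|p|\ge t_s/4$. The multivariate Remez inequality [4] implies that, for nonzero $p\in\mathcal V$,
$$\operatorname{vol}\{x\in\Delta:|p(x)|\le\delta\sup\nolimits_\Delta|p|\}\le C\delta^{1/(\ell+1)}\operatorname{vol}\Delta.$$
Hence $\operatorname{vol}(\Omega_r\cap\Delta)\le C2^{-c(s-r)}\operatorname{vol}\Delta$ for all $r\le s$. Sum over $r$, and then over the critical cubes. ∎

### B. Convergence rate of the pilot estimator

Let $\mathcal F$ be generated by the pilot sample and all locations. Given $\mathcal F$, the main labels are independent. All layers and all polynomials $p_i$ are $\mathcal F$-measurable.

**Proposition 4.** *There is an event $\mathcal A\in\mathcal F$, of probability at least $1-Cn^{-3}$, on which $\eta_i\in\Gamma_i$ for every main index. For each such index and every $\sigma\in(0,1/2]$,*
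$$\Pr(\mathcal A,\ i\text{ is not }\sigma\text{-resolved})\le C\,T\sigma^{-1-d/\alpha}/n.$$

*Proof:* The sets $\{p\le0\}$, $p\in\mathcal V$, have VC dimension at most $M$. By Sauer's lemma, each cube yields at most $(n+1)^M$ sets (4).

Condition on the locations and fix one family of $q$ stencils. Let $v=\min\{\sum\eta_j,\sum(1-\eta_j)\}$, with sums over the indices it uses. Both $qW$ and $\sum B_j$ have variance at most $v$. By Bernstein's inequality, with probability at least $1-4e^{-u}$,
$$q|W-\mathbb EW|\le\sqrt{2uv}+u,\qquad|n_--v|\le\sqrt{2uv}+u\le v/2+2u.$$
Take $u=(M+5)T$, and let $\mathcal A$ be the event that these bounds hold for all the families. A union bound gives its probability. By (3), all intervals (5) contain $\eta_i$ on $\mathcal A$ when $C_0$ is large enough.

For the second claim, use the levels for $\sigma'=c_0\sigma$, where $c_0$ is a small constant. We may assume that $(\sigma')^{1+d/\alpha}\ge2/n$, since otherwise the claim is trivial. Then $h_r\ge1/n$ for all $r$.

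Partition $\mathcal X$ into pieces according to the level with $\sigma'+\underline\eta\in[t_r,2t_r)$, the dyadic cube of side $h_r$, and whether $\eta\le1/2$. Put $q_r=\lceil Tt_r/\bar a_r^2\rceil$. Consider the pilot locations together with $Z_i$. By Lemma 1, at most $Mq_r$ points in a level-$r$ piece lack $q_r$ disjoint stencils among the other points of that piece. By Lemma 3, there are at most $CT\sigma^{-1-d/\alpha}$ such exceptional points in all. By exchangeability, $Z_i$ is exceptional with probability at most $CT\sigma^{-1-d/\alpha}/n$.

Suppose that $Z_i$ is not exceptional, and that $\eta\le1/2$ on its piece. The other case is symmetric. Let $p$ approximate $\eta$ within $C\bar a_r\le Ct_r$ on the corresponding cube $\Delta$. For a suitable $C'$, the set $\Delta\cap\{p\le C't_r\}$ contains the piece, and $\eta\le Ct_r$ on it. This set is of the form (4). Its family has $q\ge q_r$ members, and $n_-\le C(qt_r+T)$ on $\mathcal A$. By (5) and (7),
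$$|\Gamma_i|\le C\big(\bar a_r+\sqrt{Tt_r/q}+T/q\big)\le C\bar a_r\le C\sqrt{c_0}\,a_\sigma(\eta_i).$$
Choose $c_0$ so that this is at most $a_\sigma(\eta_i)/2$. Then $|\hat\eta_i-\eta_i|\le(\sigma+\underline{\eta_i})/4$. Consequently $a_\sigma(\hat\eta_i)\ge a_\sigma(\eta_i)/2\ge|\Gamma_i|$. ∎

### C. Convergence rate of the divergence estimator

On $\mathcal A$, (7) shows that $|\eta_i-\hat\eta_i|\le\rho A^{(i)}$ whenever $m_i\ge2$. Since $I_1(t)=[0,1]$, we have $\eta_i\in I_{m_i}(\hat\eta_i)$ for every main index.

Let $N_m=\#\{i:m_i=m\}$ and $\pi_m=(m/n)(1+\log(n/m))$. Sums over $m$ run over powers of two in $[1,n]$. For each fixed $s<1$,
$$\sum_m\pi_m(n/m)^s\le C_s.\tag{11}$$

**Lemma 5.** *For $n$ large enough:*

*(i) $\mathbb E[1_{\mathcal A}N_m]\le Cn\pi_m$.*

*(ii) There is $C_1\ge1$, independent of $\rho$, such that on $\mathcal A$, for $m_i\ge\sqrt n$ and $1\le k\le K$,*
$$\Big|\mathbb E[U_{i,k}\mid\mathcal F]-\Big(\frac{\eta_i-\hat\eta_i}{A^{(i)}}\Big)^k\Big|\le C(C_1\rho)^kn^{-2\theta},\qquad \mathbb E[U_{i,k}^2\mid\mathcal F]^{1/2}\le(C_1\rho)^kn^\epsilon.$$

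*(iii) Each label enters at most $CTm^{2\beta}$ of the variables $G_i$ with $m_i=m$.*

*Proof:* For $m\ge\sqrt n$, we have $t_r/\bar a_r^2\ge1/\tau_m\ge n^{\beta/3}\ge b^J$. Therefore
$$b^{-j}t_r/\bar a_r^2\le q_{r,j}\le2b^{-j}t_r/\bar a_r^2.\tag{12}$$
On $\mathcal A$, a resolved index of level $r$ satisfies $|\eta_i-\hat\eta_i|\le(\sigma_m+\underline{\hat\eta_i})/2$. Hence
$$t_r/2\le\sigma_m+\underline{\eta_i}\le3t_r.\tag{13}$$
In particular, its location lies in a cube of $\mathcal C_r$. By (12) and Lemma 3, the number of resolved indices that are not $m$-deep is at most
$$\sum_r\sum_{j\le J}|\mathcal C_r|\,2^{jd}\cdot2KMq_{r,j}\le CT\sigma_m^{-1-d/\alpha}\le Cn\pi_m.$$
Proposition 4 gives the same bound, for every $m$, on the expected number of unresolved indices on $\mathcal A$. If $m_i=m$ and $2m\le n$, then $i$ is not $2m$-deep. If $2m>n$, then $\pi_m>1/2$. This proves (i).

For (ii), all moments are conditional on $\mathcal F$. By (3), (12) and (13),
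$$|\mathbb EW_{l,j}-\eta_i|\le C2^{-\alpha j}\bar a_r,\qquad\operatorname{Var}W_{l,j}\le3Mt_r/q_{r,j}\le Cb^j\bar a_r^2.$$
Also $\bar a_r\le a_{\sigma_m}(\hat\eta_i)\le\rho A^{(i)}$. Thus $x_{l,j}=\mathbb E\xi_{l,j}$ satisfies $|x_{l,j}|\le C\rho2^{-\alpha j}$, and $\|\xi_{l,j}\|_2\le C\rho b^{j/2}$. These constants do not depend on $\rho$.

Put $x_{l,J+1}=(\eta_i-\mathbb EW_{l,J})/A^{(i)}$. It obeys the same bound, and $\sum_{j\le J+1}x_{l,j}=(\eta_i-\hat\eta_i)/A^{(i)}$. Write $\mathbf j=(j_1,\dots,j_k)$ and $|\mathbf j|=\sum_lj_l$. Since the batches are independent, the absolute bias of $U_{i,k}$ is at most
$$\sum_{|\mathbf j|>J}(C\rho)^k2^{-\alpha|\mathbf j|}\le2^{-\alpha J/2}\Big(C\rho\sum_{j\ge0}2^{-\alpha j/2}\Big)^k.$$
Similarly,
$$\|U_{i,k}\|_2\le\sum_{|\mathbf j|\le J}(C\rho)^kb^{|\mathbf j|/2}\le b^J\Big(C\rho\sum_{j\ge0}b^{-j/2}\Big)^k.$$
Now use $2^{-\alpha J/2}\le Cn^{-2\theta}$ and $b^J\le n^\epsilon$.

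For (iii), a label is used at resolution $j$ only by points in the next $2Kq_{r,j}$ layers. It therefore enters at most $CKt_r/\bar a_r^2\le CT\sigma_m^{-2(1-\beta)}\le CTm^{2\beta}$ of the $G_i$. ∎

**Lemma 6.** *Let $\nu=3$, and let $\gamma_i\in[-1,1]$ be $\mathcal F$-measurable. For $n$ large enough,*
$$\mathbb E\Big[1_{\mathcal A}\Big|\frac1{n'}\sum_i\gamma_i\big(V_i-(\eta_i-\hat\eta_i)^2\big)\Big|\Big]\le CTn^{-\kappa_0}.$$

*Proof:* The choice of $q$ gives $(q/n)^{2\alpha/d}+(nq)^{-1/2}\le Cn^{-\kappa_0}$. At side $h$, at most $2Mqh^{-d}$ indices are preceded by fewer than $2q$ layers. Indices for which $h^{(i)}$ is undefined therefore contribute at most $Cq/n\le Cn^{-\kappa_0}$, and we omit them. Summing over dyadic sides and using $2\alpha<d$ gives
$$\frac1n\sum_i(h^{(i)})^{2\alpha}\le C(q/n)^{2\alpha/d}\le Cn^{-\kappa_0}.\tag{14}$$

Condition on $\mathcal F$. Write $u_i=\eta_i-\hat\eta_i$ and $\zeta_i=B_i-\eta_i$. Write $W_i=\eta_i+\delta_i+\tilde W_i$, where $\tilde W_i$ is centered, and likewise for $W_i'$. Expansion gives
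$$V_i-u_i^2=-\delta_i\delta_i'+\zeta_i(2u_i+\delta_i+\delta_i')+\zeta_i(\tilde W_i+\tilde W_i')-\big(\delta_i'\tilde W_i+\delta_i\tilde W_i'+\tilde W_i\tilde W_i'\big).$$
By (3) and (14), the first term contributes at most $Cn^{-\kappa_0}$. The other three are centered, and we bound the variances of their weighted sums.

The first has variance at most $C\sum_i(u_i^2+(h^{(i)})^{2\alpha})$. The second has the form $\sum_{i\ne j}\gamma_{ij}\zeta_i\zeta_j$ with $\sum_j\gamma_{ij}^2\le C/q$, so its variance is at most $Cn/q$. In the third, each label enters at most $CTq$ summands. By (9), its variance is at most $CT\sum_i((h^{(i)})^{2\alpha}+1/q)$.

Finally, Lemma 5(i) and (11) give
$$\mathbb E\Big[1_{\mathcal A}\sum_iu_i^2\Big]\le Cn\sum_m\pi_m(T/m)^{2\beta}\le CTn^{1-2\beta}.$$
The centered terms thus contribute at most
$$C\sqrt T\,\big(n^{-1/2-\beta}+n^{-(1+\kappa_0)/2}+(nq)^{-1/2}\big)\le CTn^{-\kappa_0}.\qquad∎$$

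**Theorem 7.** *For all $\alpha>0$, $L\ge1$, $n\ge1$ and every bounded f-divergence,*
$$R_n\le C(\omega_n+E_n^*),$$
*where $C$ does not depend on $\phi$.*

*Proof:* For bounded $n$, the zero estimator suffices by Lemma 2(i). Otherwise use $\hat D$, with $\rho$ so small that $3\sqrt{C_1\rho}\le\theta$.

By Lemma 2(i), the complement of $\mathcal A$ contributes at most $Cn^{-3}\|\psi\|_\infty\le C\omega_n$. The average of the $\psi(\eta_i)$ differs from $D_\phi$ by at most $\|\psi\|_\infty/\sqrt{n'}\le C\omega_n$ in mean. On $\mathcal A$, replacing $\psi(\eta_i)$ by $p_i(\eta_i)$ costs at most $C\sum_m\pi_mE_m\le CE_n^*$ in mean. It remains to compare (6) with the average of the $p_i(\eta_i)$, degree by degree.

*Degree one.* Let $I=I_{m_i}(\hat\eta_i)$, with chord $\lambda$. Then $\|p_i-\lambda\|_I\le3e_1(I)$. Markov's inequality, (8) and Lemma 2(i)–(ii) give
$$p_i'(\hat\eta_i)^2v_I\le Cn\omega_n^2+CT^{14}n^{2\kappa}m_i^{-2\beta}(E_n^*)^2.$$
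On $\mathcal A$, we have $\operatorname{Var}(B_i\mid\mathcal F)\le v_I$. By Lemma 5(i) and (11), the mean squared error of the linear terms on $\mathcal A$ is at most
$$C\omega_n^2+CT^{14}n^{2\kappa-1-2\beta}(E_n^*)^2.$$
The exponent of $n$ is negative by (2).

*Degree two, when $\nu=3$.* Lemmas 2(iv) and 6 bound the mean absolute error by $CT^6n^{\kappa-\kappa_0}E_n^*\le CE_n^*$.

*Degrees at least $\nu$.* With $z=C_1\rho$, the bound of Lemma 2(iii) is at most
$$S_m=CT^2n^{3\theta/2}(n/m)^\kappa E_n^*.$$
For $m_i=m<\sqrt n$, the omitted terms total at most $S_m$. They vanish if $m=1$. These indices contribute at most
$$C\sum_{m<\sqrt n}\pi_mS_m\le CT^3n^{3\theta/2-(1-\kappa)/2}E_n^*\le CE_n^*,$$
because $(1-\kappa)/2>(1-2\beta)/4\ge3\theta$.

For $m_i=m\ge\sqrt n$, Lemma 5(ii) bounds the conditional bias of $G_i$ by $Cn^{-2\theta}S_m$ and its conditional standard deviation by $n^\epsilon S_m$. By (9) and Lemma 5(iii), the conditional standard deviation of $(n')^{-1}\sum_{m_i=m}G_i$ is at most
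$$Cn^{-1}(Tm^{2\beta}N_m)^{1/2}n^\epsilon S_m.$$
Since $n\pi_m\ge m$, its expectation on $\mathcal A$ is at most
$$CT\pi_mm^{\beta-1/2}n^\epsilon S_m\le CT\pi_mn^{-2\theta}S_m.$$
Here we used $m^{\beta-1/2}\le n^{-3\epsilon}$. Summing the biases and standard deviations over $m$ gives $CT^3n^{-\theta/2}E_n^*\le CE_n^*$. ∎

### D. Minimax lower bound

**Theorem 8.** *There is $L_0=L_0(\alpha,d)$ such that, for $L\ge L_0$, all $n$ and every bounded f-divergence,*
$$\omega_n\le CR_n,\qquad E_n\le CR_n+Cn^{-c}E_n^*.\tag{15}$$
*Consequently, with constants independent of $\phi$,*
$$c(\omega_n^*+E_n^*)\le R_n^*\le C(\omega_n^*+E_n^*).\tag{16}$$
*In particular:*

*(a) If $r_n>0$ and $n^\kappa r_n$ is nondecreasing, then $R_n=O(r_n)$ if and only if $\omega_n+E_n=O(r_n)$.*

*(b) If $E_n^*=O(\omega_n+E_n)$, then $R_n\asymp\omega_n+E_n$.*

*Proof:* We use Le Cam's inequality. For two data laws at total variation distance $\mathrm{TV}$, any statistic $\hat x$ and any real numbers $x_0,x_1$,
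$$\mathbb E_0|\hat x-x_0|+\mathbb E_1|\hat x-x_1|\ge|x_1-x_0|(1-\mathrm{TV}).\tag{17}$$
Fix three disjoint closed cubes $\mathcal X_1,\mathcal X_2,\mathcal X_3\subset\mathcal X$. Mass assigned to a cube is spread uniformly. Any $\mu$ and $\eta$ with $\int\eta\,d\mu=1/2$ define a pair $\mathbb P=2\eta\mu$, $\mathbb Q=2(1-\eta)\mu$.

*Step 1: the parametric term.* Take a fixed smooth $\eta$ with values in $[0,2/3]$, equal to $0$, $2/3$ and $1/2$ on the three cubes. Give them $\mu$-masses $w$, $3w$ and $1-4w$. Then $D_\phi=w(\psi(0)+3\psi(2/3))$.

Compare $w=1/8$ with $w=1/8+c/\sqrt n$. The squared Hellinger distance per observation is $O(c^2/n)$, so (17) gives $R_n\ge c\psi(0)/\sqrt n$. The symmetric construction gives the same bound with $\psi(1)$. By convexity,
$$R_n\ge c\|\psi\|_\infty/\sqrt n.\tag{18}$$

*Step 2: a family of pairs.* Divide $\mathcal X_1$ into $N$ congruent cubes, and call their concentric cubes of half the side *cells*. Give each cell $\mu$-mass $1/(4N)$, and give $\mathcal X_2$ mass $3/4$. For $y\in[0,1]^N$ with average $\bar y$, and $t\in[0,1]$, let
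$$\eta=t+\sum_{j=1}^N(y_j-t)\chi_j+\Big(\frac{2-\bar y}3-t\Big)\chi_0.$$
The $\chi_j$ are smooth $[0,1]$-valued functions with disjoint supports. For $j\ge1$, they are rescalings of one bump and equal one on cell $j$. The fixed function $\chi_0$ equals one on $\mathcal X_2$.

We have $\int\eta\,d\mu=1/2$, and the Hölder norm of $\eta$ is at most $C(\alpha,d)(1+N^{\alpha/d}\max_j|y_j-t|)$. Cell $j$ has $\mathbb P$-mass $y_j/(2N)$ and $\mathbb Q$-mass $(1-y_j)/(2N)$. The corresponding masses of $\mathcal X_2$ are $1-\bar y/2$ and $(1+\bar y)/2$. Finally,
$$4D_\phi=\frac1N\sum_j\psi(y_j)+3\psi\Big(\frac{2-\bar y}3\Big).\tag{19}$$
Note that $\psi$ is $3\|\psi\|_\infty$-Lipschitz on $[1/3,2/3]$.

Take $N=1$, and compare $y_1=\sin^2x$ with $y_1=\sin^2x'$, where $|x-x'|\le c/\sqrt n$. The squared Hellinger distance per observation is again $O(c^2/n)$. Equations (17)–(19) give $|\psi(\sin^2x)-\psi(\sin^2x')|\le CR_n$. Subadditivity yields $\omega_n\le CR_n$.

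*Step 3: moment matching.* Let $n$ be large, and put $I=I_n(t)$ and $A=A_n(t)$. Let $N$ be the smallest $d$th power of an integer with $N\ge24e^7A^{-d/\alpha}$. Then all $y\in I^N$ give $\eta\in\mathcal H(L_0)$ for a suitable $L_0(\alpha,d)$. From $A^{2+d/\alpha}=(\tau_n+\underline t)T/n$ and (8),
$$\frac{nA^2}{Nv_I}\le\frac{T}{8e^7},\qquad c(n/T)^{1-2\beta}\le N\le Cn.\tag{20}$$

By the duality between moments and best approximation [15], there are distributions $\Pi_0,\Pi_1$ on $I$ with equal moments through degree $K$ and $\int\psi\,d(\Pi_1-\Pi_0)=2e_K(I)$. We compare the data laws under the priors $\Pi_0^{\otimes N}$ and $\Pi_1^{\otimes N}$ by changing one coordinate at a time.

Fix all coordinates except $y_j$. Take as reference value the point $y^*\in I$ nearest to $1/2$, so that $\underline{y^*}=v_I$. Each observation has likelihood ratio $1+(y_j-y^*)u$. Under the reference law, $u$ is centered and has variance at most
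$$\frac1{2Nv_I}+\frac1{2N^2}\le\frac1{Nv_I}.$$
The full likelihood ratio is $\sum_k(y_j-y^*)^ks_k$. Here $s_k$ is the $k$th elementary symmetric polynomial in the $2n$ independent variables $u$, so
$$\mathbb Es_k^2\le\frac1{k!}\Big(\frac{2n}{Nv_I}\Big)^k.$$
The terms with $k\le K$ cancel between the two priors. By (20) and $K+1>T$, changing one coordinate moves the data law in total variation by at most
$$\sum_{k>K}\Big(\frac{8e\,nA^2}{kNv_I}\Big)^{k/2}\le\sum_{k>K}e^{-3k}\le n^{-3}.$$
The two mixtures are therefore within $Nn^{-3}\le1/2$ of each other.

*Step 4: separation.* Let $\lambda$ be the chord of $\psi$ over $I$. By (19),
$$\Psi(y):=\frac1N\sum_j(\psi-\lambda)(y_j)=4D_\phi-\lambda(\bar y)-3\psi\Big(\frac{2-\bar y}3\Big).$$
Let $\mathbb P_n,\mathbb Q_n$ be the empirical measures. Estimate $\bar y$ by $2\mathbb P_n(\mathcal X_1)$ if $t\le1/2$, and by $1-2\mathbb Q_n(\mathcal X_1)$ otherwise, projecting onto $[0,1]$. The mean squared error is at most $Cv_I/n$. By Lemma 2(i), $\Psi$ can therefore be estimated on $I^N$ with risk at most $C(R_n+\omega_n)$.

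The two prior means of $\Psi$ differ by $2e_K(I)$. Its prior standard deviations are at most $2e_1(I)/\sqrt N$. Applying (17) to the mixtures gives
$$e_K(I)\le C(R_n+\omega_n)+C(T/n)^{1/2-\beta}e_1(I).\tag{21}$$
By Lemma 2(ii), the last term is at most $CT^6n^{\kappa-1/2-\beta}E_n^*$. The exponent is negative by (2), which proves (15) for large $n$. For bounded $n$, use $E_n\le\|\psi\|_\infty$ and (18).

*Step 5: conclusion.* For $m\le n$, we now have
$$(m/n)^\kappa E_m\le CR_n^*+\tfrac12E_n^*.$$
This follows from (15) when $m$ exceeds a constant, and from (18) otherwise. Maximizing over $m$ gives $E_n^*\le CR_n^*$. Together with $\omega_m\le CR_m$ and Theorem 7, this proves (16). Claim (a) follows from (16), and claim (b) from (15) and Theorem 7. ∎

**Remarks:** By (18), no nontrivial divergence can be estimated faster than $n^{-1/2}$. For $\alpha>d/4$ we have $\kappa>1/2$, so part (a) decides every possible polynomial rate. In particular, a bounded f-divergence is then estimable at rate $n^{-1/2}$ if and only if $x\mapsto\psi(\sin^2x)$ is Lipschitz and $E_n=O(n^{-1/2})$. The pairs used in the lower bound have uniformly bounded Lebesgue densities, so both theorems remain true if densities are required to exist.

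## IV. Other results

**Rates for particular divergences:** For the KL divergence, we take the supremum in $R_n$ over all $\mathbb Q$ and all $\mathbb P\ll\mathbb Q$ for which $g_0$ has a nonnegative version in $\mathcal H(L)$. Some control from above is needed for this divergence to be finite. For the other divergences, the model is that of Section II. Put
$$\varrho_n=n^{-\frac\alpha{\alpha+d}}(\log n)^{-\frac{\alpha+2d}{\alpha+d}}\asymp\tau_n/K_n^2.$$

**Corollary 9.** *For all $\alpha>0$, $d\ge1$ and sufficiently large $L$, the minimax risks have the following orders.*

| Divergence | $\psi(t)$, before normalization | $R_n$ |
|---|---|---|
| Kullback-Leibler | $2t\log\frac t{1-t}$ | $n^{-1/2}+\varrho_n$ |
| Jensen-Shannon | $t\log(2t)+(1-t)\log(2-2t)$ | $n^{-1/2}+\varrho_n$ |
| Squared Hellinger | $1-2\sqrt{t(1-t)}$ | $\varrho_n^{1/2}$ |
| Variational | $\lvert2t-1\rvert$ | $n^{-\frac\alpha{2\alpha+d}}(\log n)^{-\frac{\alpha+d}{2\alpha+d}}$ |

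*If $g_0$ is also bounded below by a fixed positive constant and $\alpha>d/4$, the KL risk is $O(n^{-1/2})$.*

*Proof:* In the KL model, $\eta=g_0/(1+g_0)$ lies in a Hölder ball and is at most $L/(1+L)$. Replace the term $-2t\log(1-t)$ by a convex $C^\infty$ function on $[0,1]$ that agrees with it on $[0,L/(1+L)]$. This leaves the divergence unchanged and makes $\psi$ continuous. In all four cases, $\psi(\sin^2x)$ is then Lipschitz, so $\omega_n\asymp n^{-1/2}$.

We use classical approximation results [20], [21]. The best errors of degree $K$ have order $K^{-2}$ for $s\log s$ on $[0,1]$. They have order $K^{-1}$ for $\sqrt s$ on $[0,1]$ and for $|s|$ on $[-1,1]$. Jackson's theorem bounds the error for a Lipschitz function on $I$ by $C|I|/K$.

For the variational distance, Jackson's theorem and the choice $t=1/2$ give $E_n\asymp(T/n)^\beta/K$.

For the other three, a $C^\infty$ summand contributes $O(1/n)$ to $E_n$, by a Taylor expansion of fixed large degree. The singular summands are analytic and uniformly bounded on the complex disc of radius $\underline t/2$ about $t$. If $\underline t\ge C\tau_n$ with $C$ large, their Taylor error on $I_n(t)$ is at most $C'(2A_n(t)/\underline t)^{K+1}=O(1/n)$.

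Otherwise, $I_n(t)$ lies within $C''\tau_n$ of an endpoint. Let $s$ be the distance to that endpoint. For KL and Jensen-Shannon, $\psi$ is a multiple of $s\log s$ plus a $C^\infty$ function there. For Hellinger, it is $1-2\sqrt s+O(s^{3/2})$. Rescaling gives $E_n\asymp\tau_n/K^2$ and $E_n\asymp\sqrt{\tau_n}/K$, respectively. The lower bounds come from $t=0$.

All these sequences decay with polynomial exponent smaller than $2\beta<\kappa$. Hence $E_n^*\asymp E_n$. Theorems 7 and 8(b) give all four upper bounds and the last three lower bounds.

For the KL lower bound, use only the first construction in Step 1 of Theorem 8, and Steps 3–4 with $t=0$. These have $\eta\le2/3$, so $g_0\in\mathcal H(L)$ for large $L$. Step 1 gives $R_n\ge cn^{-1/2}\ge c'\omega_n$. On $I=[0,\tau_n]$, we have $e_K(I)\asymp\varrho_n$ and $e_1(I)\le C\tau_n$. Thus (21) gives $R_n\ge c\varrho_n$.

Finally, if $g_0$ is bounded below, the whole of $\psi$ can be replaced by a convex $C^\infty$ function. Then $E_m=O(1/m)$ and $E_n^*=O(n^{-\kappa})$. Theorem 7 with $\kappa>1/2$ completes the proof. ∎

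**Scope:** The results concern Hölder classes, rather than all classes satisfying the entropy condition of [17]. The estimator uses $\alpha$ and $L$, and we make no claim about its practical cost. For $\alpha\le d/4$, Theorem 8(a) decides every rate $n^{-s}$ with $s<2\alpha/d$ but does not address faster ones. This limitation does not affect the four rates in Corollary 9.
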